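# The Statistical Limits of Asymmetric Transfer in Multi-Task Gradient Descent on Smooth Least-Squares Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task Gradient Descent (MGD) averages parameters across tasks with nonnegative coefficients, which may be asymmetric and may differ between features. We determine how accurate its limit can be under the best time-invariant coefficients. We consider $T$ Gaussian least-squares tasks with a shared orthonormal design. Their parameters are Hölder functions, of order $1<s\le2$, of known descriptors spread evenly over a torus of dimension $D\ge5$. The optimal average risk has order
$$T^{-2s/(2s+D_1)},\qquad D_1=D+2(s-1)(D-4)/D,$$
up to a constant for $D\ge6$ and a logarithm for $D=5$. Compared with signed quadratic regularization, asymmetric transfer thus loses fewer than two dimensions, whereas symmetric transfer loses $(s-1)(D-4)$. When all features share the coefficients, this gain forces some tasks to be less accurate, and we find the trade-off up to logarithms. Feature-wise coefficients remove the conflict once there are $T^{2/D}$ features.

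## I. Introduction

Multi-label learning can be viewed as $T$ related tasks that share one instance matrix. Task $i$ has a cost $f_i$ and a parameter $w_i\in\mathbb R^d$. The MGD algorithm of Bai, Ong, He and Gupta [1] couples the tasks through
$$w_i^{t+1}=(1-\alpha\sigma)w_i^t+\alpha\sigma\sum_jM_{ij}w_j^t-\alpha\nabla f_i(w_i^t),\tag{1}$$
where $M$ is nonnegative with unit row sums. We call this *scalar transfer*. In *feature-wise transfer*, also proposed in [1], each feature has its own matrix $M$.

In [1], MGD is compared with regularized multi-task learning. Asymmetric and feature-wise coefficients are presented as advantages, and nonnegativity as the one restriction. The effect of these three properties on estimation error is not quantified. It therefore remains open how much could be gained by replacing the cosine similarities of [1] with the best possible coefficients.

We answer this question for the limit of (1) on Gaussian least-squares tasks with an orthonormal design. The parameters depend with smoothness $1<s\le2$ on evenly spread descriptors of dimension $D\ge5$. Signed regularization attains the classical average risk $T^{-2s/(2s+D)}$ [2]. Up to a logarithm, the best risk of MGD has the same form with $D$ replaced by one of
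$$D_1=D+\frac{2(s-1)(D-4)}{D},\qquad D_\infty=D+(s-1)(D-4).$$

| Transfer mechanism | Average risk | Worst-task risk |
|---|---|---|
| Symmetric | $D_\infty$ | $D_\infty$ |
| Asymmetric, scalar | $D_1$ | $D_\infty$ |
| Asymmetric, feature-wise, $d\ge T^{2/D}$ | $D_1$ | $D_1$ |

The last two rows are the main results, and the first is a baseline that follows from the same proofs. For $s=2$, asymmetry improves the average risk from $T^{-2/D}$ to $T^{-4D/(D^2+6D-8)}$. This nearly doubles the exponent for large $D$, and no choice of coefficients gives a better exponent.

Section II reviews earlier work. Section III formulates the problem, constructs the transfer mechanism, proves the matching bounds, and compares MGD with regularization. Section IV concludes.

## II. Related Work

Earlier work falls into three groups. The first concerns transfer algorithms. Asymmetric task relations were advocated in [3]. The analyses in [1] and [4] address the convergence of the iteration rather than the risk of its limit.

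The second group estimates many means by convex combinations. Multi-task averaging [5] uses a resolvent of the form studied here, shows that it is a stochastic matrix, and optimizes it for two tasks. General convex weights are analyzed in [6]. Such weights need not be realizable by MGD, and Section III-D shows that the difference affects the rate.

The third and closest group studies Laplacian smoothing on grids [7] and neighborhood graphs [8]. For first-order Sobolev classes, these works obtain minimax rates for $D\le3$, lose a logarithmic factor for $D=4$, and obtain worse bounds for $D\ge5$. The role of dimension four and the Fourier variance calculation below are known from them. Powers of the Laplacian [9] exploit higher smoothness but involve signed coefficients. Reconstructing most points as convex combinations of a few anchors is an idea used in anchor graphs [10].

The bounds in [7]–[9] concern prescribed undirected graphs. We optimize over all weighted directed graphs, for which a joint objective and an orthogonal eigenbasis need not exist.

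## III. The Limits of the MGD Approach

We first state the model and describe the transfer mechanism. We then bound its risk and show that it cannot be improved.

A *Laplacian* is a square matrix with nonpositive off-diagonal entries and zero row sums. It need not be symmetric. Stochastic means row-stochastic, and inequalities between matrices are entrywise. We write $S(i,B)=\sum_{j\in B}S_{ij}$. The distance on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ is $|x-x'|$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $D,s,K$ below. We assume that $T$ exceeds such a constant.

### A. Problem Formulation

Fix $D\ge5$, $1<s\le2$ and $K\ge1$. Task $i$ has a known descriptor $x_i\in\mathbb T^D$. The descriptors are *evenly spread*: each half-open axis-parallel cube of side $\ell\in[KT^{-1/D},1]$ contains between $T\ell^D/K$ and $KT\ell^D$ of them. A regular grid is an example.

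Let $\mathcal F_s$ consist of the functions $\phi:\mathbb T^D\to\mathbb R$ with
$$|\phi|\le1,\qquad \|\nabla\phi\|\le1,\qquad\|\nabla\phi(x)-\nabla\phi(x')\|\le|x-x'|^{s-1}.$$
The true parameters are $\theta_i=(\phi_1(x_i),\dots,\phi_d(x_i))$ with unknown $\phi_k\in\mathcal F_s$. The costs are
$$f_i(w)=\tfrac12\|w-y_i\|^2,\qquad y_i=\theta_i+\xi_i,$$
where the $\xi_i\sim N(0,I_d)$ are independent. Up to additive constants, these are the costs of multi-label least squares with $X^\top X=I_d$ and independent standard Gaussian label noise.

The features decouple in (1). For $0<\alpha\le1/(1+\sigma)$, the iteration contracts the maximum norm by $1-\alpha$. In each feature, its limit is obtained by applying
$$S=(I+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}\,dt,\qquad L=\sigma(I-M),\tag{2}$$
to the $T$ observations. Every Laplacian $L$ arises in this way. Both $e^{-tL}$ and $S$ are stochastic.

Identify $\phi$ with the vector $(\phi(x_i))_i$. The risk of task $i$ in one feature is
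$$r_i(S,\phi)=\big((S\phi)_i-\phi(x_i)\big)^2+v_i,\qquad v_i=\sum_jS_{ij}^2.$$
Its overall risk $r_i=\mathbb E\|w_i-\theta_i\|^2/d$ is the mean of these quantities over the features. For $1\le p\le\infty$, define
$$R_p=\sup_{\phi_1,\dots,\phi_d\in\mathcal F_s}\Big(\frac1T\sum_ir_i^p\Big)^{1/p}.$$
Thus $R_1$ is the average risk and $R_\infty$ is the worst-task risk. For scalar transfer, convexity allows us to take all $\phi_k$ equal, so we may assume $d=1$.

For $0\le p\le\infty$, put
$$D_p=D+(s-1)(D-4)\frac{2p}{2p+D-2},\qquad h_p=T^{-1/(2s+D_p)},\qquad e_p=\frac{2s}{2s+D_p}.$$
To a bandwidth $h\in[h_0,h_\infty]$ we attach a fraction $\epsilon$ and a resolution $\rho$:
$$\epsilon=(Th^{2s+D})^{-1},\qquad\rho=(Th^4)^{-1/(D-2)}.\tag{3}$$
Note that $(\rho/h^s)^{D-2}=(Th^{2s+D_\infty})^{-1}$, $(\rho/h)^{D-2}=(Th^{D+2})^{-1}$ and $T\rho^D=\rho^2/h^4$. It follows that
$$\epsilon\le1,\qquad\max\{h^s,T^{-1/D}\}\le\rho\le h,\qquad\epsilon=(\rho/h)^{D-4}(\rho/h^s)^2,\tag{4}$$
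and, for $p\ge1$,
$$\epsilon^{1/p}\rho^2=h^{2s}\,(Th^{2s+D_p})^{-1/p-2/(D-2)}.\tag{5}$$

### B. The Proposed Transfer Mechanism

A small set of *hubs* exchanges parameters along parallel $m$-dimensional sheets. Every other task is a *follower*, which receives from many hubs and sends to no one.

Fix $h\in[h_0,h_\infty]$. Choose an integer $4\le m<D$ such that $\epsilon\ge(\rho/h)^{D-m}$, and set $u=\lceil\epsilon^{-1/(D-m)}\rceil$. By (4), $m=4$ is always allowed. We also allow $m=D$ with $u=1$, in which case every task will be a hub. In both cases $u\le2h/\rho$. Set
$$n=u\lfloor1/(K\rho u)\rfloor,\qquad\ell=1/n,\qquad H=4Kh.$$
Then $K\rho\le\ell\le2K\rho$ and $u\ell\le H$.

**Hubs.** Divide the torus into cells of side $\ell$, indexed by $a\in\mathbb Z_n^D$, with centers $c_a$. Fix a residue class modulo $u$ for each of the last $D-m$ indices. The cells in these classes are the hub cells, and their tasks are the hubs. If $m<D$, there are at most $K\epsilon T$ hubs.

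Let $n_a$ be the number of tasks in hub cell $a$, and put $\bar n=T\ell^D$, so that $\bar n/K\le n_a\le K\bar n$. Let $E$ be the hub-by-cell indicator matrix, $N=\operatorname{diag}(n_a)$, and $F=N^{-1}E^\top$. The matrix $F$ takes cell averages, and $FE=I$.

Let $\Delta$ be the unweighted Laplacian joining hub cells that are adjacent in one of the first $m$ directions. With $\kappa=h^2/\ell^2$, define
$$W=\kappa\bar nN^{-1}\Delta,\qquad G=(I+W)^{-1},\qquad L_0=T(I-EF)+EWF.$$
The matrix $G$ is stochastic. The matrix $L_0$ is symmetric and has zero row sums. Its entries between different cells are nonpositive. Its off-diagonal entries within cell $a$ equal $-T/n_a+2m\kappa\bar n/n_a^2$, which is negative because $\kappa\le T^{2/D}$. Hence $L_0$ is a Laplacian, and the hubs use it. Multiplication verifies that
$$S_0:=(I+L_0)^{-1}=EGF+\frac{I-EF}{1+T},\qquad FS_0=GF.\tag{6}$$

**Followers.** Let $o_b$ be the mean displacement from $c_b$ of the descriptors in hub cell $b$. Define the effective position of cell $a$ by
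$$\tilde c_a=c_a+\sum_bG_{ab}o_b.$$
It differs from $c_a$ by at most $\ell/2$ in each coordinate.

For a follower $i$, work in Euclidean coordinates around $x_i$. For each $\eta\in\{-1,1\}^D$, the cube $x_i+\prod_l\eta_l[H,2H]$ contains at least
$$2^{-D}(H/\ell)^Du^{-(D-m)}\gtrsim\epsilon(h/\ell)^D$$
hub-cell centers. The mean of $\tilde c_a-x_i$ over these cells lies in the open orthant $\eta$. A set that meets every open orthant cannot be separated from the origin, so the origin is a convex combination of these $2^D$ means. This gives a probability row vector $A_i$ on hub cells, supported within distance $O(h)$ of $x_i$, such that
$$\sum_aA_{ia}(\tilde c_a-x_i)=0,\qquad\max_aA_{ia}\lesssim\frac{\ell^D}{\epsilon h^D}.\tag{7}$$
Row $i$ of $L$ has diagonal entry $T$, entries $-TA_iF$ on the hubs, and zeros elsewhere.

The construction uses the descriptors but neither the observations nor the functions $\phi_k$.

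### C. Risk Analysis

Put $\Lambda=\log T$ if $m=4$, and $\Lambda=1$ if $m\ge5$.

**Theorem 1.** *Under the mechanism above, for every $\phi\in\mathcal F_s$, each follower has risk $O(h^{2s})$ and each hub has risk $O(\rho^2\Lambda)$.*

*Proof.* By (6), the row of $S$ for a hub in cell $a$ is within $2/T$ in $\ell_1$ norm of row $a$ of $GF$. A follower satisfies $(1+T)w_i=y_i+TA_iFw_{\rm hub}$, so its row is within $2/T$ of $A_iGF$. Since $1/T\le h^s$, it suffices to analyze these simplified rows.

*Bias.* For a $C^2$ function $\chi$, write $\chi(c)=(\chi(c_a))_a$. Since $\Delta$ takes second differences,
$$\|G\chi(c)-\chi(c)\|_\infty=\|GW\chi(c)\|_\infty\lesssim h^2\|\nabla^2\chi\|_\infty.\tag{8}$$
Taking $\chi(x)=\sum_l(1-\cos2\pi(x_l-c_{a,l}))$ gives
$$\sum_bG_{ab}|c_b-c_a|^2\lesssim h^2.\tag{9}$$
Convolving $\phi$ with a smooth even probability kernel of width $h$ changes it by $O(h^s)$ and produces a Hessian of size $O(h^{s-2})$. Hence (8) also gives $\|G\phi(c)-\phi(c)\|_\infty\lesssim h^s$.

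Taylor expansion within a cell yields
$$(F\phi)_b=\phi(c_b)+\langle\nabla\phi(c_b),o_b\rangle+O(\ell^s).$$
Average this with weights $G_{ab}$. By (9) and Jensen's inequality, replacing $\nabla\phi(c_b)$ with $\nabla\phi(c_a)$ costs $O(\ell h^{s-1})$. Since $\ell\lesssim h$,
$$(GF\phi)_a=\phi(\tilde c_a)+O(h^s).$$
A hub therefore has bias $O(\ell+h^s)=O(\rho)$. For a follower, (7) cancels the linear term of $\phi$ at $x_i$, leaving bias $O(h^s)$.

*Variance of a follower.* The symmetric matrix $S_0$ has spectral norm at most one, and $A_iF$ is a probability vector. By (6), (7) and (3),
$$\|A_iGF\|^2=\|A_iFS_0\|^2\le\max_j(A_iF)_j\lesssim\frac1{T\epsilon h^D}=h^{2s}.$$

*Variance of a hub.* We have
$$0\le GN^{-1}=(N+\kappa\bar n\Delta)^{-1}\le\big((\bar n/K)I+\kappa\bar n\Delta\big)^{-1}.$$
Indeed, both inverses are nonnegative, and their difference is their product with $N-(\bar n/K)I\ge0$ inserted between them. Diagonalizing $\Delta$ on a sheet $\mathbb Z_n^m$ now gives
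$$\sum_bn_b(GN^{-1})_{ab}^2\le\frac{K^3}{\bar n}\big[(I+K\kappa\Delta)^{-2}\big]_{aa}\le\frac{K^3}{\bar nn^m}\sum_{\omega}(1+h^2\|\omega\|^2)^{-2},$$
where $\omega$ ranges over $\mathbb Z^m\cap(-n/2,n/2]^m$. The last sum is at most
$$1+h^{-4}\sum_{\omega\ne0}\|\omega\|^{-4}\lesssim h^{-4}n^{m-4}\Lambda.$$
The variance is therefore $O(\ell^{4-D}\Lambda/(Th^4))=O(\rho^2\Lambda)$. ∎

For the converse, regard row $i$ of $S$ as the law of a Markov chain started at $i$ and stopped at an exponential time. The next lemma says that a chain with little bias, which travels only distance $h$, must spend time of order $\rho^2/h^2$ near some starting point. No reversibility is needed.

**Lemma 1.** *Let $S=(I+L)^{-1}$ for any Laplacian $L$. Let $z_1,\dots,z_T$ be Euclidean vectors, $q>1$, $q'=q/(q-1)$ and $0<\rho\le h$. Let $B$ contain every $j$ with $\|(Sz)_j-z_j\|>\rho$. Suppose that some $i$ satisfies*
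$$\mu_i:=\Big(\sum_jS_{ij}\|z_j-z_i\|^q\Big)^{1/q}\le\frac h{300q'},\qquad S(i,B)\le\frac1{12}.$$
*Then some $j\notin B$ satisfies*
$$S\big(j,\{l:\|z_l-z_j\|\le3\rho\}\big)\ge\frac{\rho^2}{4h^2}.$$

*Proof.* Translate so that $z_i=0$. Let $\nu$ be row $i$ of $S$, let $J\sim\nu$, and put $g=Sz$.

We begin with a form of Hardy's inequality. By (2), $\nu e^{-tL}\le e^t\nu$. Jensen's inequality gives $\|e^{-tL}z\|_{L^q(\nu)}\le e^{t/q}\mu_i$. Integrating against $e^{-t}$ gives $\|g\|_{L^q(\nu)}\le q'\mu_i$. Consequently,
$$\mathbb E\|g_J\|\le h/300,\qquad\mathbb E\|g_J-z_J\|\le2h/300.\tag{10}$$

Put $\tau=\rho^2/(2h^2)\le1/2$ and $U=(I+\tau L)^{-1}$, which is stochastic. The resolvent identity $S=\tau U+(1-\tau)SU$ and the equation $Lg=z-g$ imply
$$S\ge\tau U,\qquad\nu U\le(1+2\tau)\nu\le2\nu,\qquad Ug-g=\tau U(g-z).\tag{11}$$
Given $J$, draw $J'$ from row $J$ of $U$.

The convex function $\psi(v)=\sqrt{h^2+\|v\|^2}-h$ satisfies $0\le\psi(v)\le\|v\|$ and $\|\nabla\psi\|\le1$. Define
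$$Q=\psi(g_{J'})-\psi(g_J)-\langle\nabla\psi(g_J),g_{J'}-g_J\rangle\ge0.$$
By (10) and (11),
$$\mathbb EQ\le2\tau\,\mathbb E\psi(g_J)+2\tau\,\mathbb E\|g_J-z_J\|\le6\tau h/300.$$

On the ball of radius $2h$, the eigenvalues of $\nabla^2\psi$ are at least $5^{-3/2}/h\ge1/(12h)$. Suppose that $\|g_J\|\le h$ and $\|g_{J'}-g_J\|>\rho$. The first $\rho$ units of the segment from $g_J$ to $g_{J'}$ then lie in that ball, so $Q\ge\rho^2/(24h)=\tau h/12$. Markov's inequality yields
$$\Pr(\|g_{J'}-g_J\|>\rho)\le\frac1{300}+\frac{72}{300}<\frac14.$$
Also, $\Pr(J\in B)+\Pr(J'\in B)\le3\nu(B)\le1/4$.

With probability at least $1/2$, therefore, $J\notin B$ and $\|z_{J'}-z_J\|\le3\rho$. For some $j\notin B$, row $j$ of $U$ thus gives mass at least $1/2$ to the stated ball. The inequality $S\ge\tau U$ finishes the proof. ∎

**Theorem 2.** *There is a constant $c>0$ such that every scalar transfer, every $h\in[h_0,h_\infty]$ and every $p\in[1,\infty]$ satisfy*
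$$R_1\ge c\,h^{2s}\qquad\text{or}\qquad R_p\ge c\,\epsilon^{1/p}\rho^2.\tag{12}$$
*If $M$ is doubly stochastic, then $R_1\ge c\,h_\infty^{2s}$.*

*Proof.* Put $q=(1+s)/2$ and
$$z_i=(\cos2\pi x_{i,l},\ \sin2\pi x_{i,l})_{l\le D}\in\mathbb R^{2D}.$$
We have $4|x_i-x_j|\le\|z_i-z_j\|\le2\pi|x_i-x_j|$. With $K_1=K^{D+1}$, even spread gives
$$\#\{j:\|z_j-z_i\|\le r\}\le K_1Tr^D\qquad(r\ge T^{-1/D}).\tag{13}$$
Choose $0<\delta\le1/(300q')$ so small that
$$\delta^q+\delta\sqrt{2K_1}\le1/12,\qquad\delta^2<(16\cdot3^DK_1)^{-1}.$$
With $\mu_i$ as in Lemma 1, define
$$\mathcal I=\{i:\mu_i\le\delta h,\ v_i\le\delta^2h^{2s}\},\qquad B=\{j:\|(Sz)_j-z_j\|^2+v_j>\delta^2\rho^2\}.$$
Suppose that both inequalities in (12) fail for a sufficiently small $c$.

*Step 1: $|\mathcal I|\ge T/2$ and $|B|\le\epsilon T$.* Put $b=\sqrt{R_1}$. For an integer $\omega\ge1$ and a coordinate $l$, let $\chi(x)=e^{2\pi\mathrm i\omega x_l}$. The real and imaginary parts of $\chi/(4\pi^2\omega^s)$ belong to $\mathcal F_s$. Moreover,
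$$\sum_jS_{ij}\big(1-\cos2\pi\omega(x_{j,l}-x_{i,l})\big)=\operatorname{Re}\big[\bar\chi_i(\chi_i-(S\chi)_i)\big]\le|\chi_i-(S\chi)_i|.$$
The average of the left side over $i$ is therefore $O(\omega^sb)$.

If $b^{1/s}<|t|\le1/2$, some power of two $\omega\le b^{-1/s}$ satisfies $1/4<\omega|t|\le1/2$. Thus, for all $|t|\le1/2$,
$$|t|^q\le b^{q/s}+\sum_{\omega=1,2,4,\ldots;\ \omega\le b^{-1/s}}\omega^{-q}(1-\cos2\pi\omega t).$$
Apply this to each coordinate of $x_j-x_i$ and average with weights $S_{ij}/T$. Since $q<s$, the geometric sum gives
$$\frac1T\sum_i\mu_i^q\lesssim b^{q/s}.\tag{14}$$
We also have $T^{-1}\sum_iv_i\le b^2<ch^{2s}$. For small $c$, Markov's inequality gives $|\mathcal I|\ge T/2$.

The $2D$ test functions with $\omega=1$ show that the vector $(\|(Sz)_j-z_j\|^2+v_j)_j$ has normalized $\ell_p$ norm $O(R_p)$. Since $R_p<c\epsilon^{1/p}\rho^2$, Markov's inequality gives $|B|\le\epsilon T$. For $p=\infty$, the set $B$ is empty.

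*Step 2: some $i\in\mathcal I$ has $S(i,B)\le1/12$.* Each row indexed by $\mathcal I$ gives mass at most $\delta^q$ to the $j$ with $\|z_j-z_i\|>h$. By (13), at most $\epsilon T\cdot K_1Th^D$ pairs in $\mathcal I\times B$ are within distance $h$. The Cauchy–Schwarz inequality over these pairs, followed by (3), gives
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}S(i,B)\le\delta^q+\frac{(|\mathcal I|\delta^2h^{2s})^{1/2}(K_1\epsilon T^2h^D)^{1/2}}{|\mathcal I|}\le\delta^q+\delta\sqrt{2K_1}\le\frac1{12}.$$

*Step 3: contradiction.* Lemma 1 provides $j\notin B$ whose row gives mass at least $\rho^2/(4h^2)$ to a ball of radius $3\rho$. By (4), (13) and Cauchy–Schwarz,
$$v_j\ge\frac{\rho^4}{16h^4K_1T(3\rho)^D}=\frac{\rho^2}{16\cdot3^DK_1}>\delta^2\rho^2.$$
This contradicts $j\notin B$ and proves (12).

Finally, let $M$ be doubly stochastic, so that $S$ is too. Take $h=h_\infty$, for which $\rho=h^s$, and suppose $R_1<ch^{2s}$. The estimates of Step 1 give $|\mathcal I|\ge T/2$ and $|B|\le T/24$. The average in Step 2 is then at most $|B|/|\mathcal I|\le1/12$, and Step 3 applies unchanged. ∎

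The two theorems determine the exponent for every $p$.

**Corollary 1.** *Over scalar transfers, for $1\le p\le\infty$,*
$$T^{-e_p}\lesssim\inf R_p\lesssim T^{-e_p}\log T.$$
*The logarithm can be omitted if $p\le D-5$ or $p=\infty$. Over symmetric transfers, $\inf R_p\asymp T^{-e_\infty}$. Moreover, every scalar transfer satisfies*
$$R_1^{4/s}R_\infty^{D-2}\gtrsim T^{-2}.\tag{15}$$

*Proof.* At $h=h_p$, (5) gives $\epsilon^{1/p}\rho^2=h^{2s}=T^{-e_p}$. The lower bounds follow from Theorem 2 and $R_p\ge R_1$.

For $p<\infty$, Theorem 1 with $m<D$ gives $R_p\lesssim h^{2s}+\epsilon^{1/p}\rho^2\Lambda$. By (4), $\epsilon=(\rho/h)^{(D-4)p/(p+1)}$, so $m=5$ is allowed when $p\le D-5$. For $p=\infty$ and for the symmetric claim, use $m=D$ and $h=h_\infty$.

For (15), define $h$ by $ch^{2s}=2R_1$. Since $R_1\ge ch_1^{2s}$, we have $h\ge h_1$. If $h\le h_\infty$, then (12) gives $R_\infty\ge c\rho^2$, and (3) yields (15). Otherwise $R_\infty\ge R_1\gtrsim h_\infty^{2s}$, which also yields (15). ∎

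For every $h\in[h_1,h_\infty]$, Theorem 1 gives $R_1\lesssim h^{2s}\log T$ and $R_\infty\lesssim\rho^2\log T$. Hence (15) is tight along the whole curve, up to a power of $\log T$. Any polynomial gain in average risk over the best symmetric transfer makes the worst task polynomially less accurate.

Feature-wise transfer lets the tasks take turns as hubs.

**Corollary 2.** *Feature-wise transfer has the same optimal $R_1$ as scalar transfer, with or without the symmetry constraint. Without that constraint, for every $d\ge1$,*
$$R^*\lesssim\inf R_\infty\lesssim R^*\log T,\qquad R^*=\max\big\{T^{-e_1},\ (Td^{(D-2)/2})^{-e_\infty}\big\}.$$
*In particular, $R^*=T^{-e_1}$ when $d\ge T^{2/D}$.*

*Proof.* Let $R_p^{(k)}$ be the one-feature risk of the matrix used for feature $k$. The functions $\phi_k$ vary independently, so
$$R_1=\frac1d\sum_kR_1^{(k)},\qquad R_\infty\ge\frac1d\max_kR_\infty^{(k)}.\tag{16}$$
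This proves the first claim.

Define $h\in[h_1,h_\infty]$ by $h^{2s}=R^*$. By (5), $\epsilon\rho^2\le h^{2s}$ and $\rho^2\le dh^{2s}$. Take $m=4$. The $u^{D-4}\ge1/\epsilon$ choices of residue classes give hub sets that partition the tasks. Assign these choices cyclically to the features. Each task is then a hub for at most $\epsilon d+1$ features, and Theorem 1 gives
$$r_i\lesssim h^{2s}+(\epsilon+1/d)\rho^2\log T\lesssim R^*\log T.$$

If $h=h_1$, the lower bound follows from $R_\infty\ge R_1$. Otherwise $\rho^2=dh^{2s}$. If $R_\infty<ch^{2s}$, then (16) gives a feature with $R_1^{(k)}<ch^{2s}$ and $R_\infty^{(k)}<c\rho^2$, contradicting Theorem 2.

Finally, at $h=h_1$ we have $\rho^2/h^{2s}=T^{(D_1-D)/(2s+D_1)}\le T^{2/D}$. This proves the last claim. ∎

### D. Relation with Multi-Task Learning

The regularized formulation discussed in [1] adds the penalty $\frac12\sum_{i,j}(\Sigma^{-1})_{ij}\langle w_i,w_j\rangle$ with $\Sigma$ positive definite. Its solution applies $S=(I+\Sigma^{-1})^{-1}$ to the data. For an orthogonal projection $\Pi$, the choice
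$$\Sigma^{-1}=T(I-\Pi)+\Pi/T\tag{17}$$
gives $\|S-\Pi\|\le1/T$.

Let $\Pi$ project onto the vectors that are affine in $x_i$ on each cell of a grid of side $\asymp h_0$. The mean squared bias is $O(h_0^{2s})$ and the rank is $O(h_0^{-D})$. Hence $R_1\lesssim T^{-2s/(2s+D)}$, which is polynomially smaller than the risk of every MGD limit.

Arbitrary convex combinations also reach this rate. Applying the orthant argument behind (7) directly to the descriptors gives bias $O(h^s)$ and variance $O(1/(Th^D))$. The loss of MGD therefore comes from combining nonnegative coefficients with the equilibrium equation (2).

### E. Incorporating Learned Transfer Coefficients

In [1], the coefficients are computed from the labels. The next result covers every such rule for scalar transfer when there are many features. It uses a single low-rank instance in which all task parameters have positive inner products.

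**Corollary 3.** *Let $d\ge16T$ be a multiple of $2D$, and let $\theta_i$ consist of $d/(2D)$ copies of $z_i+2\cdot\mathbf 1$. A signed regularizer depending only on the descriptors has average risk $O(1/T)$. In contrast, with probability at least $1-2e^{-d/32}$, the limits of all scalar transfers simultaneously satisfy*
$$\frac1{Td}\sum_i\|w_i-\theta_i\|^2\gtrsim T^{-4D/(D^2+6D-8)}.$$

*Proof.* Let $\Theta$ and $\Xi$ be the $T\times d$ matrices with rows $\theta_i$ and $\xi_i$. The rank of $\Theta$ is at most $2D$. Using (17) with the projection onto its column space proves the first claim.

For any $S$ of the form (2), put
$$b^2=\frac{\|(S-I)\Theta\|_F^2}{Td}+\frac{\|S\|_F^2}T=\frac1T\sum_i\Big(\frac{\|(Sz)_i-z_i\|^2}{2D}+v_i\Big).$$
All $z_i$ have norm $\sqrt D$, so
$$\sum_jS_{ij}\|z_j-z_i\|^2=2\langle z_i,z_i-(Sz)_i\rangle\le2\sqrt D\,\|z_i-(Sz)_i\|.$$
By Jensen's inequality, (14) holds with $s=2$ and this $b$. The proof of Theorem 2, with $s=2$, $p=1$ and $h=h_1$, therefore applies with $b^2$ in place of $R_1$. It gives $b^2\gtrsim T^{-4D/(D^2+6D-8)}$.

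Let $V$ have $d-2D$ orthonormal columns with $\Theta V=0$. For a standard Gaussian $T\times k$ matrix with $k\ge T$, each of the bounds
$$s_{\min}\ge\sqrt k-\sqrt T-t,\qquad s_{\max}\le\sqrt k+\sqrt T+t$$
on its singular values fails with probability at most $e^{-t^2/2}$ [11, Theorem II.13]. Take $t=\sqrt d/4$. With the stated probability, $s_{\min}(\Xi V)\ge\sqrt d/4$ and $s_{\max}(\Xi)\le3\sqrt d/2$.

The error matrix $\mathcal E=(S-I)\Theta+S\Xi$ satisfies $\mathcal EV=S\Xi V$. On the event above, for every $S$,
$$\|S\|_F\le4\|\mathcal E\|_F/\sqrt d,\qquad\|(S-I)\Theta\|_F\le7\|\mathcal E\|_F.$$
Hence $\|\mathcal E\|_F^2/(Td)\ge b^2/65$. ∎

### F. Complexity Analysis

Once the coefficients are computed, one iteration of the proposed mechanism needs cell averages, one multiplication by $\Delta$, and $2^D$ box sums per follower. With prefix sums, it costs $O(dT)$ for fixed $D$. We may take $\sigma=2T$ and $\alpha=1/(1+\sigma)$. Then $O(T\log(1/\zeta))$ iterations reduce the distance to the limit by a factor $\zeta$.

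## IV. Conclusion

For smooth Gaussian least-squares tasks with evenly spread descriptors of dimension at least five, we have found the optimal risk exponents of the MGD limit. Asymmetry improves the average risk polynomially but does not close the gap to signed regularization. Under scalar transfer the worst task pays for this gain, while feature-wise transfer with enough features gives it to every task.

A logarithmic gap remains in Corollary 1 for $D-5<p<\infty$, in the tightness of (15), and in Corollary 2. The results do not cover early stopping, time-varying coefficients or nonquadratic costs.

## References

[1] L. Bai, Y.-S. Ong, T. He and A. Gupta, "A multi-task gradient descent method for multi-label learning," arXiv:1911.07693, 2019.

[2] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, vol. 10, 1982.

[3] G. Lee, E. Yang and S. J. Hwang, "Asymmetric multi-task learning based on task relatedness and loss," *ICML*, 2016.

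[4] L. Bai, A. Gupta and Y.-S. Ong, "Multi-task learning with multi-task optimization," arXiv:2403.16162, 2024.

[5] S. Feldman, M. R. Gupta and B. A. Frigyik, "Multi-task averaging," arXiv:1107.4390, 2011.

[6] G. Blanchard, J.-B. Fermanian and H. Marienwald, "Estimation of multiple mean vectors in high dimension," arXiv:2403.15038, 2024.

[7] V. Sadhanala, Y.-X. Wang and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," arXiv:1605.08400, 2016.

[8] A. Green, S. Balakrishnan and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," arXiv:2106.01529, 2021.

[9] N. García Trillos, R. Murray and M. Thorpe, "Rates of convergence for regression with the graph poly-Laplacian," arXiv:2209.02305, 2022.

[10] W. Liu, J. He and S.-F. Chang, "Large graph construction for scalable semi-supervised learning," *ICML*, 2010.

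[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
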